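\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\I}{\mathcal I}
\newcommand{\C}{\mathcal C}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{\bfseries Calibrated Bayesian inference under informative sampling with unbounded weights, and a sharp threshold for efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{mkc} showed that the loss-likelihood bootstrap of an orthogonalized score is calibrated under informative Poisson sampling. Their theorem needs a weighted score with finite variance, and its efficient version needs bounded weights and a consistent fit of the optimal smoothing factor. For normal regression under their default beta weight model, without truncation, the variance condition fails for every positive smoothing factor. We remove these requirements. Given $\eps>0$, we construct a posterior that is calibrated at the root-$n$ rate and whose asymptotic covariance is at most $(1-\eps)^{-1}$ times the semiparametric bound. We ask of the design only that the information be nonsingular and that the conditional mean weight be locally integrable at almost every point where it is finite. It may be infinite on an unknown set. Neither the tolerance $\eps$ nor the local condition can be dropped. We also determine when exact efficiency is possible. For data without atoms, the bound can be attained on all such designs with $E_p\Phi(W)<\infty$ if and only if $\Phi(w)/w\to\infty$, or the score is bounded and $\liminf\Phi(w)/w>0$. In those cases a calibrated posterior attains it.
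\end{abstract}

\section{Introduction}

A sampling design is \emph{informative} when the chance of selection is related to the response even after the covariates are taken into account. Weighting each unit by its inverse inclusion probability $W$ corrects the resulting bias in the parameters of a superpopulation model. If selection depends strongly on an unbounded response, however, the weights have heavy tails, and a weighted score may have infinite variance. Large-sample theory usually excludes this possibility by bounding the inclusion probabilities away from zero. Such a bound underlies the pseudo-posterior results of \citet{savitsky} and \citet{han}, and the efficiency theory of \citet{chiba} for dependent non-informative designs.

Two papers are closest to ours. \citet{mtk} derived the semiparametric efficiency bound under informative Poisson sampling. The efficient score multiplies the weight by $\bar\pi(x,y)=1/E_p(W\mid x,y)$, where $E_p$ is population expectation. They attain the bound with a correct parametric weight model, or with a nonparametric fit when the weights are bounded. \citet{mkc} embedded this score in a family indexed by a positive smoothing factor $q(x,y)$, each member of which is exactly unbiased, and applied the loss-likelihood bootstrap (LLB) of \citet{lyddon}. Their Theorem~1 shows that the resulting posterior is calibrated when $q$ is parametric and the weighted score has finite variance. Their Proposition~3 gives efficiency when the weights are bounded and the fitted factor converges to $\bar\pi$.

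These conditions exclude natural designs. Take a normal linear model together with the logit-linear beta regression for the inclusion probability that both papers use. Then $E_p(W\mid x,y)$ is infinite on a half-space, and the weighted score has infinite variance for every positive $q$. The information is nevertheless nonsingular. A valid procedure has to find out from the sample where the weights are too heavy to use.

Our main result, Theorem~\ref{thm:main}, provides such a procedure. The analyst fixes a tolerance $\eps>0$. The posterior is then calibrated at the root-$n$ rate and has efficiency at least $1-\eps$ in every direction. This holds for every design with nonsingular information for which $E_p(W\mid x,y)$ is locally integrable at almost every point where it is finite. No bound, global moment or model for the weights is assumed, and there is no hypothesis on a nuisance fit.

We then show that the form of this theorem is forced. Theorem~\ref{thm:exact} gives an exactly efficient calibrated posterior under a tail condition, and Theorem~\ref{thm:threshold} characterizes the moment conditions on $W$ under which exact efficiency is possible. Below the threshold, every estimator that is efficient for bounded weights loses root-$n$ consistency at some design covered by Theorem~\ref{thm:main}. In normal regression this happens even at a design where pseudo maximum likelihood has a finite sandwich variance. Theorem~\ref{thm:local} shows that without the local condition no estimator is always root-$n$ consistent.

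Several ideas come from earlier work. That an unbiased score needs only a consistent nuisance fit goes back to \citet{bickel} and \citet{schick}. \citet{robinson} attained a regression bound without smoothness of the variance function, and \citet{chamberlain} approached information bounds by finitely many moment conditions. Small probabilities are also central to the literature on weak overlap \citep{crump,khan,ma,dorn}. There trimming changes the target or creates a bias that must be controlled, whereas here the analytic model recenters a trimmed score exactly. Our lower bounds use the hidden-tail device of \citet{bahadur}, a recursive construction in the spirit of \citet{ritov}, and the elimination of randomization of \citet{dww}. To our knowledge, the guarantee of Theorem~\ref{thm:main} and the threshold of Theorem~\ref{thm:threshold} are new.

Section~\ref{sec:setup} fixes notation and recalls the existing results. Section~\ref{sec:main} constructs the posterior and states the main theorem. Section~\ref{sec:exact} treats exact efficiency and the lower bounds, Section~\ref{sec:beta} returns to the beta model, and Section~\ref{sec:end} discusses limitations. All proofs are in the appendices.

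\section{Basic Setup}
\label{sec:setup}

Let $Z=(X,Y)$ take values in a closed set $\mathcal Z=\mathcal X\times\mathcal Y\subset\mathbb R^d$. The population units $(Z_i,W_i)$ are independent with law $P$, and $1\le W<\infty$. Under $P$, the covariate has an unknown law $G$, and $Y$ given $X=x$ has density $f(y\mid x;\theta_0)$ with respect to a Borel measure $\nu$. Write $F_\theta$ for the law of $Z$ at parameter $\theta$. By the \emph{design} we mean the conditional law of $W$ given $Z$.

Units are selected independently with probabilities $1/W_i$, and only the selected units are observed. They form an independent sample $(z_i,w_i)$, $i=1,\dots,n$, from the law $P_s$ given by
\begin{equation}
E_s\{Wu(Z,W)\}=\varrho^{-1}E_p\{u(Z,W)\},\qquad \varrho=E_p(1/W).
\label{eq:ht}
\end{equation}
Thus $E_sW$ is always finite, while $E_sW^2$ is finite exactly when $E_pW$ is. Limits are taken as $n\to\infty$ with $P$ fixed. We write $\Pn$ for the sample average, $E(u;B)=E(u1_B)$, $a^{\otimes2}=aa^\top$, $|\cdot|$ for the Euclidean or Frobenius norm, and $\preceq$ for the Loewner order. A dot denotes a derivative in $\theta$, and an omitted parameter is $\theta_0$.

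Let $\ell(\theta;z)=\log f(y\mid x;\theta)$ and $S=\dot\ell$. The following conditions on the analytic model are in force throughout. They do not involve the design.
\begin{enumerate}[label=(C\arabic*)]
\item The parameter set $\Theta$ is compact and convex, with $\theta_0$ in its interior. The density is positive, and $\ell$, $S$ and $\dot S$ are continuous on $\Theta\times\mathcal Z$.
\item $E_p\sup_\theta|\ell(\theta;Z)|<\infty$, and $F_\theta\ne F_{\theta_0}$ for $\theta\ne\theta_0$.
\item The function $\bar\iota(x;\theta)=\int|S|^2f\,d\nu$ is finite and continuous in $\theta$, $E_p\sup_\theta\bar\iota(X;\theta)<\infty$, and $E_pS^{\otimes2}$ is nonsingular.
\end{enumerate}
They imply $E_p(S\mid X)=0$ \citep[Lemma~7.6 and Theorem~7.2]{vdv}. They hold for normal linear and logistic regression when the regressors have a finite nonsingular second moment matrix.

For a measurable factor $q:\mathcal Z\to[0,1]$, the orthogonalized score of \citet{mkc} is
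\begin{equation}
\psi_q(\theta;z)=q(z)\{S(\theta;z)-m_q(x;\theta)\},\qquad
m_q(x;\theta)=\frac{\int qSf\,d\nu}{\int qf\,d\nu}.
\label{eq:psi}
\end{equation}
We allow $q$ to vanish and read $0/0$ as $0$. For every $q$ we have $E_p(\psi_q\mid X)=0$. Put
\[
\iota(x;q,\theta)=\int q\,(S-m_q)^{\otimes2}f\,d\nu ,
\]
a positive semidefinite matrix with trace at most $\bar\iota(x;\theta)$. Let $c(z)=E_p(W\mid Z=z)\in[1,\infty]$, and define
\[
\bar\pi=1/c,\qquad \psi^\star=\psi_{\bar\pi},\qquad \I=E_s\{W\iota(X;\bar\pi,\theta_0)\}.
\]
The matrix $\I$ is finite for every design. Our conditions on the design are as follows.
\begin{enumerate}[label=(D\arabic*)]
\item $F_{\theta_0}$-almost every $z$ with $c(z)<\infty$ has a neighborhood $U$ with $E_p(W;Z\in U)<\infty$.
\item $\I$ is nonsingular.
\end{enumerate}

Let $\mathcal H$ be the set of functions $h(z)$, of the same dimension as $\theta$, with $E_p(W|h|^2)<\infty$ and $E_p(h\mid X)=0$. For $h\in\mathcal H$ define
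\[
A(h)=E_s(WhS^\top),\qquad V(h)=E_s(W^2h^{\otimes2}),\qquad J(h)=A(h)+A(h)^\top-V(h).
\]
The bound in part (b) below is due to \citet{mtk}. We record that it remains valid when $c$ takes infinite values.

\begin{prp}[The information bound and the design conditions]
\label{prp:bound}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item We have $\psi^\star\in\mathcal H$ and $V(\psi^\star)=\I$. For every $h\in\mathcal H$,
\begin{equation}
E_s(W^2h\psi^{\star\top})=A(h),\qquad E_s\{W^2(h-\psi^\star)^{\otimes2}\}=\I-J(h).
\label{eq:key}
\end{equation}
\item Under (D2), the efficient influence function for $\theta$, with $G$ and the design unknown, is $\varphi^\star=\I^{-1}W\psi^\star$. Its covariance is $\I^{-1}$.
\item Condition (D1) holds if a version of $\bar\pi$ is lower semicontinuous at almost every point. Condition (D2) holds if $\bar\pi>0$ almost everywhere. Both hold if $E_p\{Wu(Z)\}<\infty$ for some $u\ge0$ that is continuous and positive at almost every point.
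\end{enumerate}
\end{prp}

As usual \citep[Lemma~25.23]{vdv}, an estimator $T_n$ is called \emph{efficient} at $P$ if
\begin{equation}
\sqrt n(T_n-\theta_0)=\sqrt n\,\Pn\varphi^\star+o_p(1).
\label{eq:eff}
\end{equation}

Theorem~1 of \citet{mkc} concerns a positive parametric factor, estimated at the root-$n$ rate, with limit $q$. It assumes that $A_q=A(\psi_q)$ and $V_q=V(\psi_q)$ are finite and positive definite, and gives a calibrated posterior with covariance $A_q^{-1}V_qA_q^{-1}$. It gives no upper bound on this covariance relative to $\I^{-1}$. If $\psi_q$ is continuous and nonzero at almost every point, its hypotheses imply (D1) and (D2), by part (c) with $u=|\psi_q|^2$. So does $E_pW<\infty$, with no smoothness of $\bar\pi$. The two conditions also hold whenever the inclusion probability is a positive continuous function of $z$, however fast it decays.

\section{A general Bayesian procedure for unbounded weights}
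\label{sec:main}

A region can look harmless in the sample and still contain population units with enormous weights, none of which has been drawn. Their absence can bias the score by more than $n^{-1/2}$. A method that refines its estimate of $\bar\pi$ forever keeps meeting new regions of this kind. We therefore use a fine estimate only to measure the available information. Inference uses coarser factors, and refinement stops once a fraction $1-\eps$ of that information has been reached. Only finitely many regions then matter, and the heavy ones among them eventually reveal themselves.

\subsection{Cell factors}

Choose integers $0\le r_1<r_2<\cdots$. Divide $[-k,k)^d$ into half-open dyadic cubes of side $2^{-r_k}$ and intersect them with $\mathcal Z$. Let $\C_k$ consist of the resulting cells $C=C_x\times C_y$ with $C_x\ne\emptyset$ and $\nu(C_y)>0$. Let $\Q_k=[0,1]^{\C_k}$, viewed as the set of factors that equal $q_C$ on each cell $C$ and vanish elsewhere.

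Let $B_k$ be the supremum of $|S|$ over $\Theta\times(\mathcal Z\cap[-k,k]^d)$. Let $o_k$ be the largest oscillation of $\ell(\theta;\cdot)$ or $S(\theta;\cdot)$ within a cell of $\C_k$, over all $\theta$. We take $r_k$ large enough that
\begin{equation}
(1+B_k)\,o_k\to0.
\label{eq:mesh}
\end{equation}
This is possible by (C1) and depends only on the analytic model. For normal linear and logistic regression, $r_k=k$ suffices.

The factor of level $k$ is
\begin{equation}
\hat q_{k,C}=\Bigl(\frac{\sum_{z_i\in C}w_i}{\sum_{z_i\in C}w_i^2}-\frac1k\Bigr)_+,\qquad C\in\C_k.
\label{eq:qhat}
\end{equation}
The ratio estimates $1/E_p(W\mid Z\in C)$. Subtracting $1/k$ removes from the score any cell whose weights are too heavy. To measure the information, let $M_n=n^{1/8}$ and choose integers $K_n$ with
\begin{equation}
K_n\to\infty,\qquad K_n^2\,|\C_{K_n}|/M_n\to0.
\label{eq:K}
\end{equation}
The fine factor is
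\begin{equation}
\check q_{n,C}=\frac{\Pn(W;\,W\le M_n,\,Z\in C)}{\Pn(W^2;\,W\le M_n,\,Z\in C)+1/M_n},\qquad C\in\C_{K_n}.
\label{eq:qcheck}
\end{equation}

\subsection{Stabilized loss-likelihood bootstrap}

Fix $\eps\in(0,1)$. Let $\chi$ be the continuous function that is $0$ up to $1-\eps$, is $1$ from $1-\eps/2$ on, and is linear in between.

\begin{algo}[Stabilized LLB]
\label{algo:main}
\leavevmode
\begin{enumerate}
\item Compute the pseudo maximum likelihood estimator $\tilde\theta$, a maximizer of $\Pn\{W\ell(\theta)\}$ over $\Theta$, and set $\hat\I=\Pn\{W\iota(X;\check q_n,\tilde\theta)\}$.
\item For $1\le k<K_n$, compute
\[
\hat J_k=\Pn\bigl\{-2W\dot\psi_{\hat q_k}(\tilde\theta)-W^2\psi_{\hat q_k}(\tilde\theta)^{\otimes2}\bigr\}.
\]
Let $\hat e_k$ be the smallest eigenvalue of $\hat\I^{-1/2}\hat J_k\hat\I^{-1/2}$, or $0$ if $\hat\I$ is singular.
\item Put $\hat b_0=0$, $\hat b_k=\max_{l\le k}\chi(\hat e_l)$ for $1\le k<K_n$, and $\hat b_{K_n}=1$. Define
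\[
\hat\lambda_k=\hat b_k-\hat b_{k-1},\qquad \hat\psi=\sum_{k=1}^{K_n}\hat\lambda_k\psi_{\hat q_k}.
\]
\item Let $\hat\theta$ be the root of $\sum_iw_i\hat\psi(\theta;z_i)$ nearest to $\tilde\theta$. For each posterior draw, generate $(g_1,\dots,g_n)\sim n\,\mathrm{Dirichlet}(1,\dots,1)$ and let $\theta^*$ be the root of $\sum_ig_iw_i\hat\psi(\theta;z_i)$ nearest to $\tilde\theta$.
\end{enumerate}
Ties are broken by a fixed rule, and $\tilde\theta$ is returned if there is no root.
\end{algo}

Step~4 is the profile LLB of \citet{mkc} with a different score. Each $-\psi_q$ is the gradient of the loss $-q(\ell-\log\int qf\,d\nu)$, so $-\hat\psi$ is also the gradient of a loss, and $\hat J_k$ is symmetric. Step~3 is a continuous version of stopping at the first adequate level. Continuity makes the coefficients $\hat\lambda_k$ converge even when a level sits exactly at the threshold. The sample is not split.

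\subsection{Asymptotic validity}

\begin{theorem}[Calibration and near efficiency with unbounded weights]
\label{thm:main}
Suppose the design satisfies (D1) and (D2). There is a nonrandom $h_\eps\in\mathcal H$, with $A_\eps=A(h_\eps)$ and $V_\eps=V(h_\eps)$ symmetric and positive definite, such that Algorithm~\ref{algo:main} has the following properties, where $\Sigma_\eps=A_\eps^{-1}V_\eps A_\eps^{-1}$.
\begin{enumerate}[label=(\alph*)]
\item $\sqrt n(\hat\theta-\theta_0)=A_\eps^{-1}\sqrt n\,\Pn(Wh_\eps)+o_p(1)\rightsquigarrow N(0,\Sigma_\eps)$.
\item For almost every data sequence, $\sqrt n(\theta^*-\hat\theta)\mid\mathrm{data}\rightsquigarrow N(0,\Sigma_\eps)$.
\item $\I^{-1}\preceq\Sigma_\eps\preceq(1-\eps)^{-1}\I^{-1}$.
\end{enumerate}
In particular, for every $a\ne0$ the equal-tailed credible intervals for $a^\top\theta$ have asymptotically nominal coverage. Their limiting length exceeds the efficient length by a factor of at most $(1-\eps)^{-1/2}$.
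\end{theorem}

The proof is given in Appendix~\ref{app:main}. Nothing in the algorithm is tuned to the design. With $\eps=0.01$, for example, the intervals are asymptotically at most $0.51\%$ longer than efficient intervals under every design satisfying (D1) and (D2). The influence function in (a) is a gradient of $\theta$, so $\hat\theta$ is regular and the selection step introduces no superefficiency.

\section{An exactly efficient implementation and its limits}
\label{sec:exact}

\subsection{Exact efficiency under a tail condition}

When the weights have light enough tails, the fine factor can itself be used for inference.

\begin{algo}[Efficient LLB]
\label{algo:exact}
Run Step~4 of Algorithm~\ref{algo:main} with $\hat\psi$ replaced by $\psi_{\check q_n}$, and with $\tilde\theta$ replaced by the estimator that Algorithm~\ref{algo:main} returns for $\eps=1/2$.
\end{algo}

Lemma~\ref{lem:smooth} provides Lipschitz constants $L_k$ and moduli of continuity $\omega_k$ for the scores of level $k$, which depend only on the analytic model. In addition to (\ref{eq:K}) we now require
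\begin{equation}
L_{K_n}|\C_{K_n}|^{1/2}n^{-1/9}\to0,\qquad \omega_{K_n}(n^{-1/9})\to0.
\label{eq:K2}
\end{equation}
Both hold if $K_n$ grows slowly enough. Let $s_n\le B_{K_n}$ be the essential supremum of $|S(\theta_0;Z)|1\{Z\in[-K_n,K_n]^d\}$.

\begin{theorem}[Exact efficiency]
\label{thm:exact}
Suppose (\ref{eq:K2}) holds, $E_pW<\infty$, and
\begin{equation}
s_n^2\,E_p(W;W>M_n)\to0.
\label{eq:tail}
\end{equation}
Then the estimator $\hat\theta$ of Algorithm~\ref{algo:exact} is efficient, and $\sqrt n(\theta^*-\hat\theta)\mid\mathrm{data}\rightsquigarrow N(0,\I^{-1})$ in probability.
\end{theorem}

If $B_{K_n}\le\log n$, condition (\ref{eq:tail}) holds whenever $E_pW^{1+\delta}<\infty$ for some unknown $\delta>0$. Thus the efficiency conclusion of Proposition~3 of \citet{mkc} is obtained without bounded weights, cross-fitting, or an assumption that the fitted factor converges.

\subsection{The moment threshold}

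Let $\Phi:[1,\infty)\to[0,\infty)$ be measurable, and put $\kappa=\liminf_{w\to\infty}\Phi(w)/w$. For fixed $\theta_0$ and $G$, let $\mathcal D_\Phi$ be the class of designs that satisfy (D1), (D2) and $E_p\Phi(W)<\infty$.

\begin{theorem}[Necessary and sufficient condition for exact efficiency]
\label{thm:threshold}
If $F_{\theta_0}$ has no atoms, the following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Either $\kappa=\infty$, or $\kappa>0$ and $S(\theta_0;Z)$ is essentially bounded.
\item Some estimator is efficient at every design in $\mathcal D_\Phi$.
\item Some estimator is root-$n$ consistent at every design in $\mathcal D_\Phi$, and efficient at every design under which $W$ takes finitely many values.
\end{enumerate}
When (a) holds, Algorithm~\ref{algo:exact}, with $K_n$ depending only on $\Phi$ and the analytic model, is efficient and calibrated on $\mathcal D_\Phi$. When (a) fails, every estimator $T_n$ that is efficient at all finitely valued designs satisfies
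\begin{equation}
\sqrt n\,|T_n-\theta_0|\to\infty\quad\text{in probability along a subsequence}
\label{eq:fail}
\end{equation}
at some design in $\mathcal D_\Phi$.
\end{theorem}

Taking $\Phi=0$ shows that no procedure satisfies Theorem~\ref{thm:main} with $\eps=0$. Indeed, by (\ref{eq:lower}) below, $\Sigma_\eps=\I^{-1}$ would force the expansion (\ref{eq:eff}). Under (\ref{eq:fail}), any credible sets that contain $T_n$ and have diameter $O_p(n^{-1/2})$ have coverage tending to zero along a subsequence.

For normal regression, the theorem says that $E_p(W\log W)<\infty$ permits exact efficiency and $E_pW<\infty$ does not. It does not help to assume also that the design-weighted score has finite variance.

\begin{prp}[Exact efficiency can fail where pseudo likelihood works]
\label{prp:normal}
Consider the normal linear model with an intercept, and let $G$ have no atoms. Every estimator that is efficient at all finitely valued designs satisfies (\ref{eq:fail}) at some design with $E_p\{W(1+|S|^2)\}<\infty$.
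\end{prp}

At that design the constant factor meets the variance condition of \citet{mkc}. The tolerance $\eps$ is therefore needed even within the scope of their theorem.

\begin{remark}[Combining the two algorithms]
Fix $\bar w$ in advance. Use Algorithm~\ref{algo:exact} if $\max_iw_i\le\bar w$, and Algorithm~\ref{algo:main} otherwise. Almost surely the choice is eventually determined by whether $P(W>\bar w)=0$. The resulting posterior is calibrated and has efficiency at least $1-\eps$ under (D1) and (D2), and it is exactly efficient when $W\le\bar w$.
\end{remark}

\subsection{The local condition cannot be dropped}

\begin{theorem}[Nonsingular information is not sufficient]
\label{thm:local}
Suppose $F_{\theta_0}$ has no atoms, (C1)--(C3) hold for every true value in a neighborhood of $\theta_0$, and $\kappa=0$. For every estimator $T_n$ there are a value $\theta$ in that neighborhood and a measurable $w:\mathcal Z\to[2,\infty)$ such that, when $Z\sim F_\theta$ and $W=w(Z)$, condition (D2) holds and $E_p\Phi(W)<\infty$, but $\sqrt n(T_n-\theta)$ is not bounded in probability.
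\end{theorem}

One may take $\Phi(w)=w/\log(1+w)$, so that all moments of $W$ of order below one are finite. The failure occurs although $\bar\pi(z_i)=1/w_i$ is observed exactly at every sampled unit.

\section{Illustration: the beta weight model}
\label{sec:beta}

Let $Y$ follow a normal linear model, and let
\[
1/W\mid Z\sim\mathrm{Beta}\{\mu\phi,(1-\mu)\phi\},\qquad \operatorname{logit}\mu=\beta_0+\beta_1^\top x+\beta_2y,
\]
with $\phi>1$ and $\beta_2\ne0$. The beta integral gives $c=(\phi-1)/(\mu\phi-1)$ when $\mu\phi>1$, a restriction noted by \citet{mtk}, and $c=\infty$ otherwise. Hence
\[
\bar\pi=\frac{(\mu\phi-1)_+}{\phi-1}.
\]
The half-space $\{\mu\phi\le1\}$ has positive probability. For any positive factor $q$ for which $m_q$ is defined, the intercept coordinate of $\psi_q$ is nonzero almost everywhere. Therefore $\tr V_q=\varrho^{-1}E_p(c|\psi_q|^2)=\infty$, and Theorem~1 of \citet{mkc} applies to no working factor. (Their simulations truncate the inclusion probabilities at $10^{-6}$.) In fact $E_pW^a=\infty$ for every $a>0$, because $\mu\phi\le a$ with positive probability.

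Theorem~\ref{thm:main} does apply. The function $\bar\pi$ is continuous, which gives (D1). If $a^\top\I a=0$, then for almost every $x$ the polynomial $y\mapsto a^\top S$ is constant on a half-line. It is then constant everywhere, and equal to its mean, zero. By (C3) we get $a=0$, which proves (D2). Algorithm~\ref{algo:main} is thus calibrated here with efficiency at least $1-\eps$. It uses neither the beta form nor the location of the half-space.

\section{Concluding remarks}
\label{sec:end}

Root-$n$ calibration of the orthogonalized LLB does not require bounded weights or any global moment of the weights. Under a local condition it can be achieved at an arbitrarily small, prescribed loss of efficiency. Whether that loss can be removed is decided by the threshold in Theorem~\ref{thm:threshold}.

The results have limitations. Like those of \citet{mkc}, they assume Poisson sampling and a correct analytic model, and they are limits at a fixed law. Our conditions on the analytic model differ from theirs, chiefly in requiring continuity in $z$ and a compact parameter set. The grids and exponents were chosen to keep the proofs short, and the number of cells grows exponentially with $d$. We make no claim about performance at a given sample size. Data-driven partitions and dependent designs are natural next steps.

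\appendix
\section*{Appendices}

Appendix~\ref{app:aux} proves Proposition~\ref{prp:bound} and four lemmas. Appendix~\ref{app:proofs} proves the remaining results.

\section{Auxiliary results}
\label{app:aux}

\subsection{Proof of Proposition~\ref{prp:bound}}

\emph{Part (a).} For $u\ge0$ we have $E_p\{Wu(Z)\}=E_p(cu)$, with $\infty\cdot0=0$. Since $c\bar\pi^2=\bar\pi$, this gives $V(\psi^\star)=\I$ and $\psi^\star\in\mathcal H$. It also shows that every $h\in\mathcal H$ vanishes almost everywhere on $\{c=\infty\}$. Hence
\[
\varrho E_s(W^2h\psi^{\star\top})=E_p\{h(S-m_{\bar\pi})^\top\},
\]
and the integrand is integrable by the Cauchy--Schwarz inequality. So is $hS^\top$, because $W\ge1$. Thus $hm_{\bar\pi}^\top$ is integrable, and its conditional mean given $X$ is zero. This proves the first identity in (\ref{eq:key}). The second follows by expanding the square.

\emph{Part (b).} Replace $\theta_0$ by $\theta_0+ta$, multiply $G$ by $1+tb(x)$, and multiply the design by $1+tu(z,w)$. Here $b$ and $u$ are bounded, $E_pb=0$ and $E_p(u\mid Z)=0$. As $1/W$ is bounded, the sample laws are differentiable in quadratic mean, with score $a^\top S+b+u$ centered under $P_s$.

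A centered $\varphi\in L_2(P_s)$ is a gradient of $\theta$ when its covariance with each such score equals $a$. By (\ref{eq:ht}), orthogonality to all $u$ means that $\varphi=Wh(Z)$. Centering and orthogonality to all $b$ mean that $h\in\mathcal H$. The remaining requirement is that $A(h)$ be the identity. By (\ref{eq:key}), $\varphi^\star$ is a gradient, and every gradient satisfies $E_s(\varphi\varphi^{\star\top})=\I^{-1}$. So $\varphi^\star$ is the gradient of least covariance.

\emph{Part (c).} If $\bar\pi$ is lower semicontinuous and positive at $z$, then $c$ is bounded near $z$. If $\bar\pi>0$ almost everywhere and $a^\top\I a=0$, then $a^\top S$ is a function of $X$. It is therefore zero, and $a=0$ by (C3). In the last case $u$ is bounded away from zero near almost every point. Then $c$ is integrable near almost every point, and in particular finite almost everywhere. \qed

\subsection{Properties of the cell factors}

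We first record a continuity property. If $q_n(x,\cdot)\to q(x,\cdot)$ $\nu$-almost everywhere and $\theta_n\to\theta$, then
\begin{equation}
\iota(x;q_n,\theta_n)\to\iota(x;q,\theta).
\label{eq:iota}
\end{equation}
To see this, note that the functions $(1+|S|^2)f$ at $\theta_n$ converge pointwise and, by (C3), in integral. The generalized dominated convergence theorem gives convergence of $\int q_nf$, $\int q_nSf$ and $\int q_nS^{\otimes2}f$. This proves (\ref{eq:iota}) if $\int qf>0$. Otherwise $\tr\iota(x;q_n,\theta_n)\le\int q_n|S|^2f\to0$.

\begin{lemma}
\label{lem:smooth}
For each $k$ there are $L_k\in[1,\infty)$ and a nondecreasing function $\omega_k$ with $\omega_k(0+)=0$, depending only on the analytic model and the grid, with the following property. For $q,q'\in\Q_k$, $\theta,\theta'\in\Theta$ and $\Delta=|q-q'|_\infty+|\theta-\theta'|$, uniformly in $z$,
\begin{gather*}
|\psi_q(\theta)|+|\dot\psi_q(\theta)|\le L_k,\\
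|\psi_q(\theta)-\psi_{q'}(\theta')|\le L_k\Delta,\qquad
|\dot\psi_q(\theta)-\dot\psi_{q'}(\theta')|\le\omega_k(\Delta).
\end{gather*}
Moreover $-E_s(W\dot\psi_q)=E_s(W\psi_qS^\top)=E_s\{W\iota(X;q,\theta_0)\}$.
\end{lemma}

\begin{proof}
Fix a cell $C$, and let $\mathbf q$ collect the values $q_{C'}$ over the cells with $C'_x=C_x$. On $C$,
\[
\psi_q=q_C(S-\partial_\theta\log\Gamma),\qquad
\Gamma=\sum_{C':\,C'_x=C_x}q_{C'}\int_{C'_y}f(y\mid x;\theta)\,d\nu(y).
\]
The measure $\nu$ is finite on bounded sets, since $f$ is a positive continuous density. Each integral is therefore positive and has two $\theta$-derivatives, all continuous on the compact set $\Theta\times\overline C$.

Both $\psi_q$ and $\dot\psi_q$ are positively homogeneous of degree one in $\mathbf q$ and smooth in $\mathbf q\ne0$. Their $\mathbf q$-gradients are homogeneous of degree zero, hence bounded by compactness of the simplex. With the value zero at $\mathbf q=0$, both functions are jointly continuous on a compact set and Lipschitz in $\mathbf q$. The bounds follow because $\Theta$ is convex and there are finitely many cells. For the last claim, differentiate the identity $\int\psi_qf\,d\nu=0$ in $\theta$.
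\end{proof}

\begin{lemma}
\label{lem:approx}
Let $k_n\to\infty$ and $M'_n\in[1,\infty]$. Let $q_n\in\Q_{k_n}$ be nonrandom with $q_n\to\bar\pi$ almost everywhere. Suppose that
\[
q_{n,C}\,E_p(W;W\le M'_n,Z\in C)\le P(Z\in C)\quad\text{for all }C\in\C_{k_n},
\]
and that $E_p(W|\psi_{q_n}|^2;W>M'_n)\to0$. Then $A(\psi_{q_n})\to\I$, $J(\psi_{q_n})\to\I$ and $E_s(W^2|\psi_{q_n}-\psi^\star|^2)\to0$.
\end{lemma}

\begin{proof}
The hypotheses give $\psi_{q_n}\in\mathcal H$ for large $n$. By (\ref{eq:iota}) and dominated convergence, $A_n=A(\psi_{q_n})\to\I$.

Let $q\in\Q_k$, $q_C>0$ and $x,x'\in C_x$. Then $q(x,\cdot)=q(x',\cdot)$. The two probability densities proportional to $qf$ at $x$ and at $x'$ have a ratio between $e^{-2o_k}$ and $e^{2o_k}$. Hence $|m_q(x)-m_q(x')|\le o_k+B_k(e^{2o_k}-1)$. The oscillation of $S-m_q$ on $C$ is thus at most
\[
\tau_k=2o_k+B_k(e^{2o_k}-1),
\]
which tends to zero by (\ref{eq:mesh}). The two hypotheses and Minkowski's inequality now give
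\begin{align*}
\varrho\tr V(\psi_{q_n})
&\le\sum_Cq_{n,C}P(Z\in C)\sup_C|S-m_{q_n}|^2+o(1)\\
&\le E_p\{q_n(|S-m_{q_n}|+\tau_{k_n})^2\}+o(1)
\le\{(\varrho\tr A_n)^{1/2}+\tau_{k_n}\}^2+o(1).
\end{align*}
So $\limsup\tr\{\I-J(\psi_{q_n})\}\le0$. By (\ref{eq:key}) this matrix is positive semidefinite, and its trace is $E_s(W^2|\psi_{q_n}-\psi^\star|^2)$.
\end{proof}

The population counterparts of (\ref{eq:qhat}) and (\ref{eq:qcheck}) are
\[
q^\circ_{k,C}=\Bigl(\frac{P(Z\in C)}{E_p(W;Z\in C)}-\frac1k\Bigr)_+,\qquad
\bar q_{n,C}=\frac{P(W\le M_n,Z\in C)}{E_p(W;W\le M_n,Z\in C)+\varrho/M_n}.
\]

\begin{lemma}
\label{lem:limits}
Under (D1), $q^\circ_k\to\bar\pi$ and $\bar q_n\to\bar\pi$ almost everywhere. Almost surely, $|\check q_n-\bar q_n|_\infty\le n^{-1/9}$ for all large $n$, $\tilde\theta\to\theta_0$, and $\hat\I\to\I$.
\end{lemma}

\begin{proof}
\emph{Step 1: population factors.} Almost every $z$ lies, for all large $k$, in a cell $C_k(z)\in\C_k$ of positive probability. For integrable $u$, martingale convergence gives $E_p\{u\mid Z\in C_k(z)\}\to E_p(u\mid Z=z)$ almost everywhere. Apply this to $1\{W\le M\}$ and $W1\{W\le M\}$ for integers $M$, and to $W1\{Z\in U\}$ for those rational balls $U$ for which it is integrable.

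Let $k_n\to\infty$ and $M'_n\to\infty$, allowing $M'_n=\infty$. By monotonicity in the truncation level, almost everywhere
\begin{gather*}
P\{W\le M'_n\mid Z\in C_{k_n}(z)\}\to1,\\
\liminf_n E_p\{W1(W\le M'_n)\mid Z\in C_{k_n}(z)\}\ge c(z).
\end{gather*}
If $c(z)<\infty$, condition (D1) puts $z$ inside one of the balls $U$, so the corresponding upper limit is at most $c(z)$. This proves $q_k^\circ\to\bar\pi$.

The cells of $\C_k$ with probability below $1/(k^2|\C_k|)$ have total probability at most $k^{-2}$. By the Borel--Cantelli lemma and (\ref{eq:K}), $M_nP\{Z\in C_{K_n}(z)\}\to\infty$ almost everywhere. The term $\varrho/M_n$ is thus negligible, and $\bar q_n\to\bar\pi$.

\emph{Step 2: sampling error.} The summands in (\ref{eq:qcheck}) lie in $[0,n^{1/4}]$. By Hoeffding's inequality, each of the $2|\C_{K_n}|$ averages differs from its mean by more than $n^{-1/4}\log n$ with probability at most $2\exp(-2\log^2n)$. These bounds are summable over the cells and over $n$. The denominators are at least $1/M_n$, and $\bar q_n\le1$. So almost surely, for large $n$,
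\[
|\check q_n-\bar q_n|_\infty\le2n^{-1/8}\log n\le n^{-1/9}.
\]

\emph{Step 3: pilot and information.} By (C1), (C2) and the uniform strong law, $\Pn\{W\ell(\theta)\}\to\varrho^{-1}E_p\ell(\theta)$ uniformly on $\Theta$. The limit is continuous and has its only maximum at $\theta_0$. Hence $\tilde\theta\to\theta_0$ almost surely.

Let $H_j(x)$ be the supremum of $|\iota(x;q,\theta)-\iota(x;\bar\pi,\theta_0)|$ over $n\ge j$, over $q\in\Q_{K_n}$ with $|q-\bar q_n|_\infty\le n^{-1/9}$, and over $|\theta-\theta_0|\le1/j$. By (\ref{eq:iota}) and Step~1, $H_j$ is measurable and decreases to zero almost everywhere. It is bounded by $2\sup_\theta\bar\iota(x;\theta)$. For each $j$, almost surely,
\[
\limsup_n|\hat\I-\Pn\{W\iota(X;\bar\pi,\theta_0)\}|\le E_s(WH_j).
\]
Let $j\to\infty$ and apply the strong law to the second average.
\end{proof}

\subsection{Two tools for the bootstrap}

Let $u_\zeta$ be centered functions, indexed by $\zeta$ in a subset of $\mathbb R^m$ containing $\zeta_0$, with $|u_\zeta-u_{\zeta'}|\le|\zeta-\zeta'|_\infty H$. Then for $\eta>0$,
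\begin{equation}
E\sup_{|\zeta-\zeta_0|_\infty\le\eta}\sqrt n\,|\Pn(u_\zeta-u_{\zeta_0})|\le C_0\,\eta\sqrt m\,(E_sH^2)^{1/2},
\label{eq:max}
\end{equation}
where $C_0$ depends only on the dimension of $u_\zeta$. Indeed, each coordinate class has envelope $\eta H$, and for $0<t\le1$ it is covered by $(3/t)^m$ brackets of $L_2(P_s)$ size $t\eta(E_sH^2)^{1/2}$. Corollary~19.35 of \citet{vdv} bounds the expected supremum by a constant times the bracketing integral up to the norm of the envelope.

The next lemma is a version for arrays of the usual weighted bootstrap argument \citep{chatterjee,lyddon}.

\begin{lemma}
\label{lem:llb}
Let $\xi_{ni}(\theta)$, $i\le n$, be nonrandom continuously differentiable estimating functions, and put $\bar\xi_n=n^{-1}\sum_i\xi_{ni}(\theta_0)$. Let $\mathcal B_n$ be the closed ball about $\theta_0$ of radius $\delta_n\to0$. Suppose that, for points $t_n$, vectors $\xi_i$ and positive definite matrices $A$ and $V$,
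\begin{enumerate}[label=(L\arabic*)]
\item $|t_n-\theta_0|+|\bar\xi_n|+n^{-1/2}=o(\delta_n)$;
\item $n^{-1}\sum_i\dot\xi_{ni}(\theta_0)\to-A$, $n^{-2}\sum_i|\dot\xi_{ni}(\theta_0)|^2\to0$, and
$n^{-1}\sum_i\sup_{\mathcal B_n}|\dot\xi_{ni}(\theta)-\dot\xi_{ni}(\theta_0)|\to0$;
\item $n^{-1}\sum_i\sup_{\mathcal B_n}|\xi_{ni}(\theta)-\xi_i|^2\to0$, $n^{-1}\sum_i\xi_i^{\otimes2}\to V$, and $\max_{i\le n}|\xi_i|=o(\sqrt n)$.
\end{enumerate}
Let $\hat\theta$ and $\theta^*$ be the roots nearest to $t_n$ of $\sum_i\xi_{ni}$ and of its Dirichlet-weighted version. Then $\hat\theta-\theta_0=\{A^{-1}+o(1)\}\bar\xi_n$ and $\sqrt n(\theta^*-\hat\theta)\rightsquigarrow N(0,A^{-1}VA^{-1})$. The lemma also holds along subsequences.
\end{lemma}

\begin{proof}
Rescaling the $g_i$ does not change the roots, so take them to be independent standard exponentials. Put $\Psi^*=n^{-1}\sum_ig_i\xi_{ni}$. By (L2) and the inequalities of Chebyshev and Markov, $\sup_{\mathcal B_n}|\dot\Psi^*+A|=o_p(1)$. By (L1) and (L3), $\Psi^*(\theta_0)=\bar\xi_n+O_p(n^{-1/2})=o_p(\delta_n)$.

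With probability tending to one, $\theta\mapsto\theta+A^{-1}\Psi^*(\theta)$ is therefore a contraction of $\mathcal B_n$ into itself with constant $1/2$. So $\Psi^*$ has exactly one root in $\mathcal B_n$, at distance $o_p(\delta_n)$ from $\theta_0$. By (L1) it is the root nearest to $t_n$. The same argument applies with $g_i\equiv1$, and integrating the derivative from $\theta_0$ to $\hat\theta$ gives the first claim.

Integrating from $\hat\theta$ to $\theta^*$ gives
\[
\sqrt n(\theta^*-\hat\theta)=\{A^{-1}+o_p(1)\}\,n^{-1/2}\sum_i(g_i-1)\xi_{ni}(\hat\theta).
\]
By (L3), replacing $\xi_{ni}(\hat\theta)$ by $\xi_i$ changes the normalized sum by a centered term whose variance tends to zero. The Lindeberg theorem and (L3) complete the proof.
\end{proof}

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\emph{Step 1: a fixed level.} Call a cell \emph{heavy} if $E_p(W;Z\in C)=\infty$, that is, if $E_s(W^2;Z\in C)=\infty$. On a heavy cell the ratio in (\ref{eq:qhat}) tends to zero almost surely, by the strong law and $E_sW<\infty$. Hence $\hat q_{k,C}=0=q^\circ_{k,C}$ for all large $n$. On every other cell the strong law gives $\hat q_{k,C}\to q^\circ_{k,C}$.

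Let $U_k$ be the union of the cells of $\C_k$ that are not heavy. Then $E_s(W^2;Z\in U_k)<\infty$, so $h_k=\psi_{q_k^\circ}$ belongs to $\mathcal H$. For large $n$, the score $\psi_{\hat q_k}$ vanishes off $U_k$. Lemma~\ref{lem:smooth}, the consistency of $\tilde\theta$ and the strong law give $\hat J_k\to J(h_k)$ almost surely. By Lemma~\ref{lem:limits} and (D2), $\hat e_k$ converges almost surely to the smallest eigenvalue $e_k$ of $\I^{-1/2}J(h_k)\I^{-1/2}$.

\emph{Step 2: stabilization.} Lemma~\ref{lem:approx} applies to $q^\circ_k$ with truncation level $\infty$, and shows that $e_k\to1$. Fix $k_0$ with $e_{k_0}>1-\eps/2$. Almost surely $\hat b_{k_0}=1$ for large $n$, and then $\hat\lambda_k=0$ for all $k>k_0$. For $k\le k_0$, continuity of $\chi$ shows that $\hat\lambda_k$ converges to a nonrandom $\lambda_k\ge0$. These limits sum to one, and $\lambda_k>0$ implies $e_k>1-\eps$. Define $h_\eps=\sum_{k\le k_0}\lambda_kh_k$.

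\emph{Step 3: the covariance bounds.} The matrix $A_\eps$ is symmetric by Lemma~\ref{lem:smooth}. Since $A(h)$ is linear in $h$ and $V(h)$ is convex in the Loewner order,
\[
2A_\eps-V_\eps\succeq\sum_k\lambda_kJ(h_k)\succeq(1-\eps)\I.
\]
Thus $A_\eps$ is positive definite. So is $V_\eps$, because $a^\top V_\eps a=0$ implies $a^\top h_\eps=0$ almost surely, and hence $a^\top A_\eps=0$. Expanding $(A_\eps-V_\eps)V_\eps^{-1}(A_\eps-V_\eps)\succeq0$ gives $\Sigma_\eps^{-1}\succeq2A_\eps-V_\eps$, which proves the upper bound in (c). The lower bound follows from (\ref{eq:key}), which gives
\begin{equation}
E_s(A_\eps^{-1}Wh_\eps-\varphi^\star)^{\otimes2}=\Sigma_\eps-\I^{-1}.
\label{eq:lower}
\end{equation}

\emph{Step 4: the fitted score.} Let $\zeta=(l_k,q_k)_{k\le k_0}$, where $(l_k)$ is a probability vector and $q_k\in\Q_k$ vanishes on heavy cells. Write $\psi_\zeta=\sum_kl_k\psi_{q_k}$ and $U=\bigcup_{k\le k_0}U_k$. By Lemma~\ref{lem:smooth}, for some constant $L$,
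\begin{equation}
|\psi_\zeta(\theta)-\psi_{\zeta'}(\theta')|\le L\,1_U\,(|\zeta-\zeta'|_\infty+|\theta-\theta'|).
\label{eq:lip}
\end{equation}
Also $\dot\psi_\zeta(\theta)$ is bounded and continuous in $(\zeta,\theta)$, uniformly in $z$. Almost surely, $\hat\psi=\psi_{\hat\zeta}$ for large $n$, with $\hat\zeta\to\zeta_0=(\lambda_k,q_k^\circ)_{k\le k_0}$.

Every $W\psi_\zeta(\theta_0)$ is exactly centered under $P_s$. Apply (\ref{eq:max}) with $H=LW1_U\in L_2(P_s)$, and let $\eta\to0$ after $n\to\infty$. This gives
\begin{equation}
\sqrt n\,\Pn\{W\hat\psi(\theta_0)\}=\sqrt n\,\Pn(Wh_\eps)+o_p(1).
\label{eq:lin}
\end{equation}

\emph{Step 5: the two limit laws.} Apply Lemma~\ref{lem:llb} to a fixed data sequence, with $\xi_{ni}(\theta)=w_i\hat\psi(\theta;z_i)$, $\xi_i=w_ih_\eps(z_i)$ and $t_n=\tilde\theta$. The following statements hold for almost every sequence. By (\ref{eq:lip}) and the strong law, $\bar\xi_n\to0$, so (L1) holds for some $\delta_n\to0$ depending on the sequence. Condition (L2), with $A=A_\eps$, follows from the uniform continuity of $\dot\psi_\zeta$, the strong law, and
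\[
n^{-2}\sum_iw_i^2\le\bigl(n^{-1}\max_{i\le n}w_i\bigr)\Pn W\to0.
\]
Condition (L3), with $V=V_\eps$, follows from (\ref{eq:lip}) and $E_s(W^2;Z\in U)<\infty$. The lemma gives (b), and together with (\ref{eq:lin}) it gives (a). Both limits are the same nondegenerate centered normal law, so the statements about intervals follow from convergence of quantiles. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Conditions (D1) and (D2) hold by Proposition~\ref{prp:bound}(c). The starting value $t_n$ is therefore root-$n$ consistent by Theorem~\ref{thm:main}. Write $L=L_{K_n}$, $\delta_n=n^{-1/9}$ and $\omega=\omega_{K_n}(\delta_n)$, and recall that $E_sW^2<\infty$.

\emph{Step 1: the fitted score.} Almost everywhere $|\psi_{\bar q_n}|\le2s_n$. By (\ref{eq:tail}) and Lemma~\ref{lem:limits}, Lemma~\ref{lem:approx} applies to $\bar q_n$ with $M'_n=M_n$. Hence
\begin{equation}
A(\psi_{\bar q_n})\to\I,\qquad E_s(W^2|\psi_{\bar q_n}-\psi^\star|^2)\to0.
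\label{eq:l2}
\end{equation}
Eventually $|\check q_n-\bar q_n|_\infty\le\delta_n$. Apply (\ref{eq:max}) with $m=|\C_{K_n}|$, $\eta=\delta_n$ and $H=LW$. By (\ref{eq:K2}), and then (\ref{eq:l2}) and Chebyshev's inequality,
\[
\sqrt n\,\Pn(W\psi_{\check q_n})=\sqrt n\,\Pn(W\psi_{\bar q_n})+o_p(1)=\sqrt n\,\Pn(W\psi^\star)+o_p(1).
\]

\emph{Step 2: the limit laws.} Take $\xi_{ni}(\theta)=w_i\psi_{\check q_n}(\theta;z_i)$, $\xi_i=w_i\psi^\star(z_i)$ and $A=V=\I$. We check that the conditions of Lemma~\ref{lem:llb} hold in probability. Step~1 gives (L1).

In (L2), the first average is within $\omega\Pn W$ of $\Pn(W\dot\psi_{\bar q_n})$, which has mean $-A(\psi_{\bar q_n})$ and variance $O(L^2/n)$. The second and third quantities are at most $L^2\Pn W^2/n$ and $\omega\Pn W$. In (L3), the first quantity is at most
\[
8L^2\delta_n^2\,\Pn W^2+2\Pn(W^2|\psi_{\bar q_n}-\psi^\star|^2)=o_p(1),
\]
and the other two statements follow from the strong law.

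Every subsequence thus has a further subsequence along which (L1)--(L3) hold almost surely. Lemma~\ref{lem:llb} and Step~1 give both conclusions. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}
\label{app:threshold}

\emph{Step 1: sufficiency.} If $\kappa>0$, every design in $\mathcal D_\Phi$ has $E_pW<\infty$. If in addition the score is essentially bounded, (\ref{eq:tail}) is immediate. If $\kappa=\infty$, let $K_n$ grow so slowly that $B_{K_n}^2\sup_{w>M_n}w/\Phi(w)\to0$. This gives (\ref{eq:tail}) throughout $\mathcal D_\Phi$. So (a) implies (b) by Theorem~\ref{thm:exact}. Finitely valued designs lie in $\mathcal D_\Phi$, so (b) implies (c).

It remains to prove (\ref{eq:fail}) when (a) fails. Let $T_n$ be efficient at all finitely valued designs. Write $\|\cdot\|$ for total variation distance, the supremum over events.

\emph{Step 2: hiding a small part of the population.} Let $P$ have finitely many weight values, all at least $2$. Let $D\subset\mathcal Z$ be a set of positive probability on which $W=2$. Suppose that
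\[
v=E_s(\varphi^\star\mid Z\in D)=\I^{-1}E_p(S-m_{\bar\pi}\mid Z\in D)\ne0.
\]
Fix an integer $j\ge1$, and put $R=j+(j\tr\I^{-1})^{1/2}$ and $t=R/|v|$. For large $M$, let $n=\lfloor\{M/(4jt)\}^2\rfloor$. Obtain $P'$ from $P$ by resetting the weight of each unit in $D$ to $M$ with probability $u=t/\{P_s(Z\in D)\sqrt n\}$. The law of $Z$ is unchanged. The population probability of a reset is $\gamma=2\varrho t/\sqrt n\le t/\sqrt n$, so
\begin{equation}
\limsup_{M\to\infty}\gamma M\le4jR^2/|v|^2.
\label{eq:cost}
\end{equation}

Under $P'_s$ a unit is a reset unit with probability
\[
\frac{\gamma/M}{\varrho-\gamma/2+\gamma/M}\le\frac{4t}{M\sqrt n}
\]
once $\sqrt n\ge2t$. Given that it is not, its law is
\[
dQ_n=\frac{1-u1_D}{1-t/\sqrt n}\,dP_s.
\]
Hence $\|(P'_s)^n-Q_n^n\|\le4t\sqrt n/M\le1/j$.

The laws $Q_n$ are local alternatives to $P_s$ with the bounded score $-t\{1_D/P_s(Z\in D)-1\}$. Its covariance with $\varphi^\star$ is $-tv$. By (\ref{eq:eff}) and Le Cam's third lemma \citep[Example~6.7]{vdv}, $\sqrt n(T_n-\theta_0)\rightsquigarrow N(-tv,\I^{-1})$ under $Q_n^n$. Since $|tv|=R$, Chebyshev's inequality shows that this limit gives probability at most $1/j$ to the ball of radius $j$ about the origin. Therefore, for all large $M$,
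\begin{equation}
(P'_s)^n(\sqrt n|T_n-\theta_0|\le j)\le3/j.
\label{eq:miss}
\end{equation}

\emph{Step 3: where to hide it.} Start from the law $P_0$ with $W\equiv2$. At stage $j$, apply Step~2 to $P_{j-1}$ and a bounded set $D_j$ disjoint from the earlier ones. Denote the results by $P_j$, $M_j$, $n_j$ and $\gamma_j$. We let $M\to\infty$ along a sequence on which $\Phi(M)/M\to\kappa$. By (\ref{eq:cost}), we obtain
\begin{equation}
\gamma_j\Phi(M_j)\le2^{-j}
\label{eq:budget}
\end{equation}
for arbitrarily large $M_j$, provided that $v\ne0$ and $4jR^2\kappa/|v|^2<2^{-j}$. There are two cases.

Suppose first that $\kappa<\infty$ and $S$ is not essentially bounded. Under $P_{j-1}$, the function $\bar\pi$ is bounded away from zero and equals $1/2$ outside a bounded set. Therefore
\begin{equation}
m_{\bar\pi}(x)=\frac{E_p\{(\bar\pi-1/2)S\mid x\}}{E_p(\bar\pi\mid x)}
\label{eq:m}
\end{equation}
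is bounded. By continuity of $S$, there are support points arbitrarily far from the origin at which $|S|$ is arbitrarily large. Taking for $D_j$ a small ball about such a point, outside $[-j,j]^d$, makes $|v|$ as large as required. The number $R$ does not depend on this choice.

Suppose next that $\kappa=0$, so that only $v\ne0$ is needed. Choose a support point $z_0=(x_0,y_0)$ with $s=|S(z_0)|>0$, and a bounded neighborhood $U_x\times U_y$ on which $|S-S(z_0)|\le s/4$.

If $G$ has no atoms, take disjoint sets $E_j\subset U_x$ of positive probability that shrink to $x_0$, and put $D_j=E_j\times U_y$. Under $P_{j-1}$ we have $m_{\bar\pi}=0$ on $E_j$, so $v\ne0$.

If $G$ has an atom, then $\nu$ has none, because $F_{\theta_0}$ has none. Shrink $U_y$ until $P(Y\in U_y\mid x)\le1/4$ on $U_x$. Take disjoint sets $E_j\subset U_y$ of positive $\nu$-measure that shrink to $y_0$, and put $D_j=U_x\times E_j$. By (\ref{eq:m}),
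\[
|m_{\bar\pi}|\le\frac{(1/2)(1/4)(5s/4)}{(1/2)(3/4)}=\frac{5s}{12}<\frac{3s}4\le|E_p(S\mid Z\in D_j)|.
\]
Again $v\ne0$.

\emph{Step 4: passage to a single design.} We have $\|P_j-P_{j-1}\|\le\gamma_j$. By enlarging $M_j$, this can be made smaller than any tolerance fixed at earlier stages, with $n_j>n_{j-1}$. For fixed $n$, the map $P\mapsto P_s^n$ is continuous in total variation. After stage $j$ we may therefore impose tolerances on all later stages, with a sum so small that the limit $P_\infty$ exists and satisfies
\begin{equation}
\|P_{\infty,s}^{n_j}-P_{j,s}^{n_j}\|\le1/j\quad\text{for all }j.
\label{eq:glue}
\end{equation}
By (\ref{eq:miss}), $P_{\infty,s}^{n_j}(\sqrt{n_j}|T_{n_j}-\theta_0|\le j)\le4/j$. This is (\ref{eq:fail}).

By (\ref{eq:budget}), $E_p\Phi(W)\le\Phi(2)+1$ under $P_\infty$. In each construction, almost every point has a neighborhood that meets only finitely many $D_j$, and $W$ is bounded there. So (D1) holds and $\bar\pi>0$ almost everywhere, which gives (D2). The limiting design belongs to $\mathcal D_\Phi$. \qed

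\subsection{Proof of Proposition~\ref{prp:normal}}

Let $e$ be the standardized residual, so that the intercept coordinate of $S$ is $e/\sigma$. Choose a support point $x_0$ of $G$ and a bounded neighborhood $U_x$ so small that $G(U_x)\le1/2$ and $E_p(S^{\otimes2};X\notin U_x)$ is nonsingular. All designs below have $W\ge2$, with $W=2$ when $X\notin U_x$. For such designs $1/4\le\varrho\le1/2$ and
\[
E_p(S^{\otimes2};X\notin U_x)\preceq\I\preceq2E_pS^{\otimes2}.
\]
In Step~2 of Appendix~\ref{app:threshold}, $R$ is therefore bounded by a number depending only on $j$. Also $|v|$ is at least a fixed multiple of $|E_p(S-m_{\bar\pi}\mid Z\in D)|$.

Start from $W\equiv2$. At stage $j$ take a large $s$, put $\eta=P(s\le e\le s+1)$, and choose $\delta\in(0,1)$ with $P(-\delta\le e\le0)=\eta$. Let $\Lambda=[-\delta,0]\cup[s,s+1]$. Let $E_j\subset U_x$ be an annulus about $x_0$ of positive probability, disjoint from the earlier ones. Since $G$ has no atoms, its probability can be made arbitrarily small after $s$ is chosen.

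First set $W=2/\eta$ on $\{X\in E_j,\ e\notin\Lambda\}$. For small $E_j$, this moves the law by less than any given tolerance and adds at most $2^{-j}$ to $E_p\{W(1+|S|^2)\}$. For $x\in E_j$, the intercept coordinate of $\sigma m_{\bar\pi}(x)$ is now
\[
\frac{E_p(e;e\in\Lambda)+\eta E_p(e;e\notin\Lambda)}{2\eta+\eta(1-2\eta)}\ge\frac{s-2}{3}.
\]
Next apply Step~2 to this finitely valued design, with $D_j=\{X\in E_j,\ -\delta\le e\le0\}$. Then $|v|$ is at least a fixed multiple of $s-2$. On $D_j$ we have $1+|S|^2\le C_1$, with $C_1$ independent of $j$ and $s$. By (\ref{eq:cost}), if $s$ was chosen large enough, then $C_1\gamma_jM_j\le2^{-j}$ for all large $M_j$.

Each stage thus adds at most $2^{1-j}$ to $E_p\{W(1+|S|^2)\}$ and achieves (\ref{eq:miss}). The argument leading to (\ref{eq:glue}) produces the required design. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

By (C3) and the Cauchy--Schwarz inequality, $\|F_\theta-F_{\theta'}\|\le C_2|\theta-\theta'|$ for a constant $C_2>0$. We construct pairs $(\theta_j,w^{(j)})$, where $w^{(j)}\ge2$ is a finitely valued function of $z$, starting from $\theta_0$ and $w^{(0)}\equiv2$. At stage $j$, write $w=w^{(j-1)}$ and let $\varrho$ be the current sampling fraction.

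\emph{Step 1: two laws that the sample cannot distinguish.} For large $M$, put $n=\lfloor\{\varrho M/(60C_2j)\}^2\rfloor$. Let $\vartheta_0=\theta_{j-1}$, and choose $\vartheta_1$ at distance $3j/\sqrt n$ from it. Let $f_a$ be the density of $F_{\vartheta_a}$ with respect to $G\times\nu$, and put
\[
\gamma=\|F_{\vartheta_0}-F_{\vartheta_1}\|\le3C_2j/\sqrt n.
\]
For $a=0,1$, let $Z\sim F_{\vartheta_a}$. Set $W=M$ with conditional probability $u_a=1-\min(f_0,f_1)/f_a$, and $W=w(Z)$ otherwise.

Both laws have reset probability $\gamma$, and their remaining parts coincide. They therefore have the same sampling fraction, which is at least $\varrho-\gamma\ge\varrho/2$ for large $M$. The distance between the two laws of a sample of size $n$ is at most $2n\gamma/(M\varrho)\le1/10$. The two events $\{\sqrt n|T_n-\vartheta_a|\le j\}$ are disjoint. For one value of $a$, the event
\[
\mathcal E=\{\sqrt n|T_n-\vartheta_a|>j\}
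\]
thus has probability at least $9/20$ under law $a$.

Since $\gamma=O(1/M)$ and $\kappa=0$, we can choose $M$ arbitrarily large with $\gamma\{1+\Phi(M)\}<2^{-j}$. Fix such an $M$ and the corresponding $a$. Put $\theta_j=\vartheta_a$, $M_j=M$, $n_j=n$ and $F=F_{\theta_j}$.

\emph{Step 2: making the weight a function of $z$.} For any reset probability $u:\mathcal Z\to[0,1]$, the sample probability of $\mathcal E$ has the form
\begin{equation}
\varrho(u)^{-n}\sum_{b\in\{0,1\}^n}\int\phi_b(z_1,\dots,z_n)\prod_{i:\,b_i=1}u(z_i)\prod_{i:\,b_i=0}\{1-u(z_i)\}\,dF^n.
\label{eq:multi}
\end{equation}
Here $\varrho(u)=\int\{u/M+(1-u)/w\}\,dF$. The function $\phi_b$ is the indicator of $\mathcal E$ divided by the product of the weights, when unit $i$ has weight $M$ for $b_i=1$ and $w(z_i)$ for $b_i=0$. It is bounded and does not depend on $u$.

Expression (\ref{eq:multi}) is continuous under weak convergence of $u$ in $L_2(F)$. This is clear when $\phi_b$ is a product of functions of single coordinates, and sums of such products are dense in $L_1(F^n)$.

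As $F$ has no atoms, each dyadic cube $Q$ of side $2^{-l}$ contains a measurable set of probability $\int_Qu_a\,dF$. The union of these sets has probability $\gamma$, and its indicator converges weakly to $u_a$ as $l\to\infty$. Let $D_j$ be this union for a large $l$. Put $w^{(j)}=M_j$ on $D_j$ and $w^{(j)}=w$ elsewhere. Under the law $P_j$ defined by $(\theta_j,w^{(j)})$, the event $\mathcal E$ has sample probability at least $2/5$. Moreover $\|P_j-P_{j-1}\|\le2\gamma$.

\emph{Step 3: the limit.} Both $\gamma$ and $|\theta_j-\theta_{j-1}|$ can be made arbitrarily small at stage $j$. As in Appendix~\ref{app:threshold}, choose the tolerances so that $P_j$ converges and (\ref{eq:glue}) holds. Choose them also so that $\theta_j$ converges to a point $\theta$ of the given neighborhood, with
\[
\sqrt{n_j}\,|\theta-\theta_j|\le1,\qquad F_\theta(D_j)\{1+\Phi(M_j)\}\le2^{-j}\quad\text{for all }j.
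\]
By the Borel--Cantelli lemma, $w^{(j)}(z)$ is eventually constant for almost every $z$. Call its limit $w(z)$, and set $w=2$ on the exceptional set. Then $P_\infty$ is the law with $Z\sim F_\theta$ and $W=w(Z)$.

Since $\Phi(w)\le\Phi(2)+\sum_j\Phi(M_j)1_{D_j}$, we have $E_p\Phi(W)<\infty$. Since $\bar\pi=1/w>0$, condition (D2) holds. Finally,
\[
P_{\infty,s}^{n_j}\bigl(\sqrt{n_j}\,|T_{n_j}-\theta|>j-1\bigr)\ge\frac25-\frac1j
\]
for every $j$, so $\sqrt n(T_n-\theta)$ is not bounded in probability. \qed

\begin{thebibliography}{19}

\bibitem[Bahadur and Savage(1956)]{bahadur}
Bahadur, R.~R. and Savage, L.~J. (1956).
The nonexistence of certain statistical procedures in nonparametric problems.
\emph{Annals of Mathematical Statistics}, 27:1115--1122.

\bibitem[Bickel(1982)]{bickel}
Bickel, P.~J. (1982).
On adaptive estimation.
\emph{Annals of Statistics}, 10:647--671.

\bibitem[Chamberlain(1987)]{chamberlain}
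Chamberlain, G. (1987).
Asymptotic efficiency in estimation with conditional moment restrictions.
\emph{Journal of Econometrics}, 34:305--334.

\bibitem[Chatterjee and Bose(2005)]{chatterjee}
Chatterjee, S. and Bose, A. (2005).
Generalized bootstrap for estimating equations.
\emph{Annals of Statistics}, 33:414--436.

\bibitem[Chiba and Morikawa(2026)]{chiba}
Chiba, H. and Morikawa, K. (2026).
Semiparametric efficient inference under non-informative complex survey designs.
arXiv:2609.17288.

\bibitem[Crump et~al.(2009)]{crump}
Crump, R.~K., Hotz, V.~J., Imbens, G.~W., and Mitnik, O.~A. (2009).
Dealing with limited overlap in estimation of average treatment effects.
\emph{Biometrika}, 96:187--199.

\bibitem[Dorn(2025)]{dorn}
Dorn, J. (2025).
How much weak overlap can doubly robust t-statistics handle?
arXiv:2504.13273.

\bibitem[Dvoretzky et~al.(1951)]{dww}
Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951).
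Elimination of randomization in certain statistical decision procedures and zero-sum two-person games.
\emph{Annals of Mathematical Statistics}, 22:1--21.

\bibitem[Han and Wellner(2021)]{han}
Han, Q. and Wellner, J.~A. (2021).
Complex sampling designs: uniform limit theorems and applications.
\emph{Annals of Statistics}, 49:459--485.

\bibitem[Khan and Tamer(2010)]{khan}
Khan, S. and Tamer, E. (2010).
Irregular identification, support conditions, and inverse weight estimation.
\emph{Econometrica}, 78:2021--2042.

\bibitem[Lyddon et~al.(2019)]{lyddon}
Lyddon, S.~P., Holmes, C.~C., and Walker, S.~G. (2019).
General Bayesian updating and the loss-likelihood bootstrap.
\emph{Biometrika}, 106:465--478.

\bibitem[Ma and Wang(2020)]{ma}
Ma, X. and Wang, J. (2020).
Robust inference using inverse probability weighting.
\emph{Journal of the American Statistical Association}, 115:1851--1860.

\bibitem[Morikawa et~al.(2026)]{mkc}
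Morikawa, K., Kim, J.~K., and Chang, W. (2026).
Coherent and robust Bayesian inference under informative sampling via sample-level weight models.
arXiv:2609.16225.

\bibitem[Morikawa et~al.(2025)]{mtk}
Morikawa, K., Terada, Y., and Kim, J.~K. (2025).
Semiparametric adaptive estimation under informative sampling.
\emph{Annals of Statistics}, 53:1347--1369.

\bibitem[Ritov and Bickel(1990)]{ritov}
Ritov, Y. and Bickel, P.~J. (1990).
Achieving information bounds in non and semiparametric models.
\emph{Annals of Statistics}, 18:925--938.

\bibitem[Robinson(1987)]{robinson}
Robinson, P.~M. (1987).
Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form.
\emph{Econometrica}, 55:875--891.

\bibitem[Savitsky and Toth(2016)]{savitsky}
Savitsky, T.~D. and Toth, D. (2016).
Bayesian estimation under informative sampling.
\emph{Electronic Journal of Statistics}, 10:1677--1708.

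\bibitem[Schick(1986)]{schick}
Schick, A. (1986).
On asymptotically efficient estimation in semiparametric models.
\emph{Annals of Statistics}, 14:1139--1151.

\bibitem[van~der Vaart(1998)]{vdv}
van~der Vaart, A.~W. (1998).
\emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}
\end{document}
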